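# Statistical Query Learning and Evaluation in Presence of Persistent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Systematic label noise is often caused by a latent state, such as the attention of the person who supplies the labels. Such states last for several trials, and we show that this dependence is a computational resource. Suppose that the inputs are i.i.d. and that labels are flipped by one of $K$ arbitrary, input-dependent noise patterns. The pattern in force follows a hidden schedule, independent of the inputs, in bursts of at least $B\ge2$ trials. Suppose also that one pattern has non-negligible frequency and a constant flip rate, and that this rate and the time-averaged flip rate at every input stay below $1/2$ by a margin.

Then every class that is efficiently learnable from statistical queries can be learned to arbitrarily small error on the *true* labels. The time and sample size are $M^{O(\gamma)}$, where $M$ bounds the problem parameters and $\gamma=\min_{1\le j\le B/2}jK^{1/j}$. For fixed $K$, bursts of length two thus make halfspaces learnable in polynomial time, whereas bursts of length one leave the problem cryptographically hard. Relative to a random oracle, the exponent has the optimal order in $K$, both for each fixed $B$ and for $B\ge\log_2K$.

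## 1 Introduction

The classical theory of noise-tolerant learning flips each label independently with the same probability. Kearns [1] showed that such noise does no harm to any algorithm that accesses the data through approximate expectations, called statistical queries (SQ). Labels from long experiments with human participants behave differently. A distracted participant makes more errors, makes them on particular inputs, and stays distracted for a while. A simple model of this is

$$x_t\overset{\text{i.i.d.}}{\sim}\mathcal D,\qquad \mathbb P\big(y_t\neq f(x_t)\mid x_t,z_t\big)=\eta_{z_t}(x_t),\tag{1}$$

where $f$ gives the true $\pm1$ label, $z_t\in\{1,\dots,K\}$ is a latent state, and $\eta_1,\dots,\eta_K$ are unknown functions.

Motivated by EEG experiments, Görnitz et al. [2] proposed to represent the state of the noise by a latent variable and to use it for denoising and evaluation. Their analysis bounds the excess risk of an unsupervised objective. It does not say when the true labels are recovered.

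When can they be recovered efficiently? There are two obstacles:

1. If the states are i.i.d., then already $K=2$ contains the Massart noise model. For halfspaces, one can efficiently reach an error close to the noise bound [3], but recovering $f$ is hard under a standard cryptographic assumption [4].
2. If the states persist for only a few trials, then a single burst is far too short to learn from, and the data need not identify the states.

We show that a small amount of persistence nevertheless suffices. Our main result, Theorem 1, runs an arbitrary SQ algorithm on every sufficiently frequent latent state and returns a list that contains all the results. It needs no separation or linear independence between the states, and no knowledge of where bursts begin. Its cost is $M^{O(\gamma)}$, where $M$ bounds the problem parameters and $\gamma$ is as follows.

| Persistence of the latent state | Exponent $\gamma$ |
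|---|---|
| bursts of length at least $B$, for fixed $B\ge2$ | $O(K^{1/\lfloor B/2\rfloor})$ |
| bursts of length at least $\max(2,\log_2K)$ | $O(\log K)$ |
| Markov chain with holding probabilities at least a fixed $\theta>1/2$ | $O(\log K)$ |

Theorem 2 applies this to model (1). It recovers the true labels when one frequent state has a constant flip rate, and both this rate and the averaged flip rates are bounded below $1/2$. For halfspaces, the conditions $B\ge2$ and $\theta>1/2$ are sharp under the assumption of [4]. Theorem 6 shows that the first two rows of the table are optimal for methods that work relative to every oracle, as ours does.

The closest earlier technique is that of Diakonikolas and Kane [5], who locate latent parameters by covering near-zero sets of polynomials. We prove a sharper bound of this kind, and we show how to use it when the queries are adaptive and the bursts are hidden.

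## 2 Learning Methodology

Let $P_1,\dots,P_K$, with $K\ge2$, be arbitrary distributions on a common space. Given the latent states $z_1,\dots,z_n$, we observe independent examples $w_t\sim P_{z_t}$. Model (1) is the case $w_t=(x_t,y_t)$ with a common input distribution. We write $P_zg$ for the expectation of $g$ under $P_z$, and $\pi_z$ for the fraction of the $n$ trials spent in state $z$. We assume one of two forms of persistence.

**(P1)** The state sequence is fixed and arbitrary, except that $\{1,\dots,n\}$ can be cut into intervals of length at least $B\ge2$ on each of which the state is constant.

**(P2)** The states form a homogeneous Markov chain, with arbitrary initial law, that keeps each state with probability at least $\theta>1/2$. Here we put $B=\infty$ and let constants depend on $\theta$.

The learner knows $K$, the bound $B$ or $\theta$, and a frequency threshold $\alpha\in(0,1]$. Define

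$$\gamma:=\min_{1\le j\le B/2}jK^{1/j},$$

and let $j$ be a minimizing integer. Then $j+\ln K\le\gamma\le K$.

An SQ algorithm $\mathcal A$ with tolerance $\tau\le1$ adaptively submits functions $g$ with values in $[-1,1]$. A run is *valid for* $P$ if every answer is within $\tau$ of $Pg$. Our method has four steps.

Step 1: MOMENTS OF THE LATENT STATES

Step 2: CANDIDATE STATES

Step 3: QUERY SIMULATION

Step 4: LABEL ASSIGNMENT AND EVALUATION

### 2.1 Step 1: Moments of the Latent States

For $k\le2j$ we want to estimate

$$\mu(g_1,\dots,g_k):=\sum_z\pi_z\prod_{i=1}^kP_zg_i .$$

A direct estimate would need $k$ examples drawn at the same moment. We use examples at positive time gaps and extrapolate to gap zero. For a vector $s$ of $k-1$ positive integers, put

$$W(s):=\frac1n\sum_{t=1}^n\prod_{i=1}^kg_i\big(w_{t+s_1+\dots+s_{i-1}}\big),$$

with time indices modulo $n$. Writing $\nabla_iW(s):=W(s)-W(s+e_i)$, we use Newton's extrapolation formula

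$$\widehat\mu:=\sum_{u\in\mathbb N_0^{k-1},\ |u|\le\ell}\nabla_1^{u_1}\cdots\nabla_{k-1}^{u_{k-1}}\,W(1,\dots,1).\tag{2}$$

The order $\ell$ is specified in Lemma 3.

### 2.2 Step 2: Candidate States

Given queries $g_1,\dots,g_m$, place mass $\pi_z$ at the point $(P_zg_1,\dots,P_zg_m)$. This defines a measure $\nu$ on $[-1,1]^m$ with at most $K$ atoms, and Step 1 estimates its moments up to degree $2j$. These moments need not determine $\nu$. We therefore compute a list that approximates every atom of mass at least $\alpha$ to a given accuracy $\kappa\in(0,1)$.

Divide all coordinates, and $\kappa$, by $2m$, so that $\nu$ lives in the Euclidean ball of radius $1/2$. The scaling is undone at the end. Let $\mathcal V_i$ be the space of polynomials of degree at most $i$ in $v_1,\dots,v_m$, with the Euclidean norm on coefficients. Put $D:=\dim\mathcal V_j\le(m+1)^j$. Let $\Sigma(p):=\int p^2\,d\nu$ on $\mathcal V_j$, and let $\widehat\Sigma$ be the same quadratic form computed from the estimated moments.

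Let $s_0$ be the least positive integer with $2^{s_0}\ge8K(s_0+3)$, and set

$$R:=\lfloor208\gamma\rfloor+1,\qquad\lambda:=\Big\lceil\frac{36R}{\alpha\kappa^2}\Big\rceil,\qquad\omega:=\frac1{2\lambda},\qquad\zeta:=\frac{\lambda^{-s_0-1}}{D}.$$

A *pin* is a pair $(k,a)$, where $k\le m$ and $a\in[-\frac12,\frac12]$ is a multiple of $\omega/2$. It represents the guess $v_k\approx a$. A *witness* for a set $\mathcal S$ of pins is a linear functional $L$ on $\mathcal V_{2j}$ with $L(1)=1$ and

$$0\le L(p^2)\le\big(\widehat\Sigma(p)+2\zeta\|p\|^2\big)/\alpha\qquad\forall p\in\mathcal V_j,\tag{3}$$

$$L\big((v_k-a)^2p^2\big)\le\omega^2L(p^2)\qquad\forall p\in\mathcal V_{j-1},\ (k,a)\in\mathcal S.\tag{4}$$

These constraints form a semidefinite moment relaxation [6]. We search for a witness with the ellipsoid method, under a polynomial time limit justified in the supplement.

Call $\mathcal S$ *$0$-split* if the search succeeds. Call it *$(h+1)$-split* if there are pins $(k,a)$ and $(k,b)$ with $|a-b|\ge\kappa/2$ such that $\mathcal S\cup\{(k,a)\}$ and $\mathcal S\cup\{(k,b)\}$ are both $h$-split. We compute these predicates recursively for all pairs with $|\mathcal S|+h\le R$.

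Finally, consider each pair with $|\mathcal S|+h<R$. If for every coordinate $k$ some value $a_k$ makes $\mathcal S\cup\{(k,a_k)\}$ $h$-split, we add one such vector $(a_1,\dots,a_m)$ to the list. This use of trees follows Littlestone's standard optimal algorithm [7].

### 2.3 Step 3: Query Simulation

Step 2 treats a fixed list of queries, while $\mathcal A$ may ask any of exponentially many. However, each query matters only through the vector

$$\psi(g):=\big(\sqrt{\pi_z}\,P_zg\big)_{z\le K}\in\mathbb R^K,$$

and the inner products $\langle\psi(g),\psi(g')\rangle=\mu(g,g')$ can be estimated. We can thus test whether a new query is nearly a linear combination of earlier ones. Put $\beta:=\alpha\tau/8$, $m_0:=4K^2/\beta^2$, and

$$J_g(c):=\Big\|\psi(g)-\sum_{i=1}^mc_i\psi(g_i)\Big\|^2+\beta^2\big(1+\|c\|^2\big).$$

Let $\widehat J_g$ be this quadratic function with $\widehat\mu$ in place of $\mu$.

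---

**Algorithm 1** Simulation of $\mathcal A$ on the latent states

1. Fix the random bits of $\mathcal A$. Set $m:=1$ and $g_1:\equiv1$.
2. Apply Step 2 to $g_1,\dots,g_m$ with $\kappa:=\tau/(8m_0)$.
3. For each candidate $\widehat v$, run $\mathcal A$ up to its time bound. When it submits a query $g$, compute a minimizer $c$ of $\widehat J_g$.
   - If $\widehat J_g(c)\le3\beta^2$, answer with $\langle c,\widehat v\rangle$, clipped to $[-1,1]$ and rounded to the nearest multiple of $\tau/2$.
   - Otherwise append $g$ to $g_1,\dots,g_m$ and return to line 2. Abort if $m>m_0$.
4. Return the completed runs of the last pass.

---

### 2.4 Step 4: Label Assignment and Evaluation

Now consider model (1), and suppose that state $1$ is *attentive*, meaning that $\eta_1$ is a constant below $1/2$. As in [1], a query to the noise-free distribution reduces to two queries to $P_1$. With $g^-(x,y):=g(x,-y)$,

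$$\mathbb E\,g(x,f(x))=\frac{(1-\eta_1)P_1g-\eta_1P_1g^-}{1-2\eta_1}.\tag{5}$$

For each value of $\eta_1$ on a grid, we combine an SQ learner with (5) and apply Algorithm 1. The answers passed to the learner are rounded to randomly shifted grids, as detailed in the supplement.

Among all resulting classifiers, let $\widehat f$ have the fewest disagreements with the observed labels. The denoised labels are $\widehat y_t:=\widehat f(x_t)$, and other classifiers are evaluated against them.

## 3 Theoretical Analysis

The first theorem concerns Steps 1–3. It makes no assumption on $P_1,\dots,P_K$, so the state may affect the inputs as well as the labels.

**Theorem 1** (Simulation on latent states)**.** *Assume (P1) or (P2). Let $\mathcal A$ be an SQ algorithm with tolerance $\tau$. Let $M$ bound $K$, $1/\alpha$, $1/\tau$, $1/\delta$, the running time of $\mathcal A$, and the time to evaluate a query. There is a constant $C$ such that, for $n\ge M^{C\gamma}$, Algorithm 1 takes time $n^{O(1)}$ and returns at most $M^{C\gamma}$ runs. With probability at least $1-\delta$, these include a run valid for $P_z$ for every state $z$ with $\pi_z\ge\alpha$.*

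*Sketch of Proof.* Step 1 is accurate simultaneously for all queries that $\mathcal A$ can ask. Each restart doubles the determinant of a $K\times K$ matrix, so there are few restarts. In the last pass, Step 2 supplies a candidate close to each frequent state, and this candidate answers every query correctly. □

The complete proof is in the supplemental material. It rests on two lemmas.

**Lemma 3** (Moments)**.** *Fix queries $g_1,\dots,g_k$ with $k\le B$, and $\sigma,\delta'\in(0,\frac12)$. Take $\ell=1$ under (P1), and a suitable $\ell=O(k+\log(1/\sigma))$ under (P2). There is a constant $C$ such that, if $n\ge(2^k/\sigma)^C\log(1/\delta')$, then $|\widehat\mu-\mu|\le\sigma$ with probability at least $1-\delta'$.*

**Lemma 4** (Candidates)**.** *Suppose that $\nu$ has at most $K$ atoms and that its moments up to degree $2j$ are given to within $\zeta/D$. Then every atom of mass at least $\alpha$ is within $\kappa$, in the maximum norm, of a point returned by Step 2. The running time, the list size and $D/\zeta$ are all at most $(mK/(\alpha\kappa))^{O(\gamma)}$.*

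The second theorem concerns label noise. Write $\operatorname{err}(h):=\mathcal D(h\ne f)$.

**Theorem 2** (Learning and evaluation)**.** *Let $\mathcal C$ be a class with size parameter $d$ that is SQ learnable under $\mathcal D$, with running time and inverse tolerance polynomial in $d,1/\epsilon,1/\delta$. Assume model (1) with $f\in\mathcal C$, and (P1) or (P2). Let $\eta_1$ be constant with $\eta_1\le\eta<1/2$, for a known $\eta$. Put*

$$M:=\max\{d,\ K,\ 1/\alpha,\ 1/\epsilon,\ 1/\delta,\ 1/(1-2\eta)\}.$$

*There is a constant $C$, depending on the SQ learner, such that for $n\ge M^{C\gamma}$ Steps 1–4 take time $n^{O(1)}$ and produce at most $M^{C\gamma}$ classifiers. With probability at least $1-\delta$, the following hold.*

*(a) If $\pi_1\ge\alpha$, then one of these classifiers has error at most $\epsilon$.*

*(b) If also $\sum_z\pi_z\eta_z(x)\le\eta$ for every $x$, then $\operatorname{err}(\widehat f)\le\epsilon$, and at most $2\epsilon n$ denoised labels are wrong. Hence the sample accuracy of every classifier on the denoised labels is within $2\epsilon$ of its sample accuracy on the true labels.*

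Part (a) applies even when most observed labels are systematically wrong. In part (b), individual states may still flip labels with probability one.

## 4 Comparisons and Limits

### 4.1 Halfspaces

Halfspaces on $b$-bit inputs in $d$ dimensions are SQ learnable under every input distribution, in time polynomial in $d,b,1/\epsilon,1/\delta$ [8, 9]. Theorem 2 therefore gives the following.

**Corollary 5.** *Under the noise assumptions of Theorem 2(b), halfspaces on inputs of polynomial bit length can be learned to error $\epsilon$ under every input distribution. The time is polynomial for fixed $K$, even when $B=2$. It is quasi-polynomial for polynomially many states if $B\ge\max(2,\log_2K)$ or (P2) holds.*

Both persistence thresholds are sharp. In the Massart model, labels are flipped independently with probabilities $\eta(x)\le\eta_0<1/2$. Assuming the subexponential hardness of Learning with Errors, no polynomial-time learner for halfspaces in this model has noisy-label error better than $\Omega(\eta_0)$, even when the target has noisy-label error $o(1)$ [4]. A learner with arbitrarily small error on the true labels would contradict this.

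The Massart model is the case of (1) with two i.i.d. equiprobable states, $\eta_1=0$ and $\eta_2(x)=2\eta(x)$. This process has $B=1$ and $\theta=1/2$. With high probability it meets the remaining conditions of Theorem 2(b), for $\alpha=1/3$ and any fixed $\eta\in(\eta_0,1/2)$.

### 4.2 Baseline Methods

Consistency theorems for dependent observations [10] do not provide polynomial-time recovery. Earlier methods that exploit groups of examples require more than Theorem 1 does, or treat specific problems.

1. *Untrusted batches* [11, 12]. These methods tolerate fully adversarial batches. With a constant fraction of bad batches, their accuracy is limited to order $1/\sqrt B$. Answering queries of tolerance $\tau$ in this way needs $B=\Omega(\tau^{-2})$.
2. *Mixtures with grouped samples* [13, 14]. Identifying $K$ general components requires groups of size $2K-1$. Theorem 1 works far below this size because it returns a list.
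3. *Spectral methods for hidden Markov models* [15]. These require well-conditioned, linearly independent emission distributions.
4. *Batch methods for linear regression* [16, 17]. These are specific to regression and restrict the input distribution.

For fixed $j$, the covers of [5] could replace Step 2. Their exponent is of order $j^2K^{1/j}$, which is at best of order $\log^2K$. Lemma 4 saves a factor $j$, and this is needed to match the next result.

### 4.3 A Hard Instance

Our method uses the SQ learner as a black box, so it works relative to every oracle. We bound the cost of all such methods from below.

**Theorem 6** (Lower bound)**.** *Fix $K\ge4$ and a finite $B\ge2$. With $j=\lfloor B/2\rfloor$, let*

$$r:=\max\Big\{\Big\lfloor\frac{(K/2)^{1/j}}{2j+2}\Big\rfloor,\ \Big\lfloor\frac{\log_2K}{2}\Big\rfloor\Big\}.$$

*For each large $N$ there are a class defined by a random oracle, a random target, and a noise process of the form (1) with uniform inputs, such that the following hold as $N\to\infty$.*

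*(a) With probability $1-o(1)$, $r$ statistical queries of tolerance $\Omega(N^{-2})$ identify the target.*

*(b) On $n=B\lfloor N^r/B\rfloor$ trials, the noise has at most $K$ states and satisfies (P1). With probability $1-o(1)$ it meets the conditions of Theorem 2(b), with $\alpha=1/(2K)$ and $\eta=1/3$.*

*(c) Every algorithm that receives these $n$ examples and makes at most $N^r/20$ oracle calls mispredicts the true label of a fresh input with probability at least $0.45-o(1)$.*

Here $M=O(N^2)$, so the cost is $\Omega(M^{r/2})$. The optimal exponent for such methods is therefore $\Theta(K^{1/\lfloor B/2\rfloor})$ for each fixed $B$, and $\Theta(\log K)$ for $B\ge\log_2K$. Between these regimes, our upper and lower exponents differ by a factor $O(B^2)$.

## 5 Conclusion

When a bounded number of latent states drive the label noise, bursts of length two let any SQ algorithm be run on each frequent state, in list form and with polynomial overhead. Given an attentive state and averaged flip rates bounded below $1/2$, this recovers the true labels and permits evaluation against them.

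The constants in our exponents are large, and we make no claim of practical efficiency. The lower bound concerns an oracle class. It remains open whether halfspaces admit a learner that is polynomial in $K$ as well.

## References

[1] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *Journal of the ACM*, vol. 45, 1998.

[2] N. Görnitz, A. K. Porbadnigk, A. Binder, C. Sannelli, M. Braun, K.-R. Müller, and M. Kloft, "Learning and evaluation in presence of non-i.i.d. label noise," in *AISTATS*, 2014.

[3] I. Diakonikolas, T. Gouleakis, and C. Tzamos, "Distribution-independent PAC learning of halfspaces with Massart noise," in *NeurIPS*, 2019.

[4] I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren, "Cryptographic hardness of learning halfspaces with Massart noise," in *NeurIPS*, 2022.

[5] I. Diakonikolas and D. M. Kane, "Small covers for near-zero sets of polynomials and learning latent variable models," in *FOCS*, 2020.

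[6] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM Journal on Optimization*, vol. 11, 2001.

[7] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[8] A. Blum, A. Frieze, R. Kannan, and S. Vempala, "A polynomial-time algorithm for learning noisy linear threshold functions," *Algorithmica*, vol. 22, 1998.

[9] J. Dunagan and S. Vempala, "A simple polynomial-time rescaling algorithm for solving linear programs," *Mathematical Programming*, vol. 114, 2008.

[10] I. Steinwart, D. Hush, and C. Scovel, "Learning from dependent observations," *Journal of Multivariate Analysis*, vol. 100, 2009.

[11] M. Qiao and G. Valiant, "Learning discrete distributions from untrusted batches," in *ITCS*, 2018.

[12] A. Jain and A. Orlitsky, "A general method for robust learning from batches," in *NeurIPS*, 2020.

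[13] Y. Rabani, L. J. Schulman, and C. Swamy, "Learning mixtures of arbitrary distributions over large discrete domains," in *ITCS*, 2014.

[14] R. A. Vandermeulen and C. D. Scott, "An operator theoretic approach to nonparametric mixture models," *Annals of Statistics*, vol. 47, 2019.

[15] D. Hsu, S. M. Kakade, and T. Zhang, "A spectral algorithm for learning hidden Markov models," *Journal of Computer and System Sciences*, vol. 78, 2012.

[16] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh, "Meta-learning for mixed linear regression," in *ICML*, 2020.

[17] A. Das, A. Jain, W. Kong, and R. Sen, "Efficient list-decodable regression using batches," in *ICML*, 2023.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *NIPS*, 2011.

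[20] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *STOC*, 2022.

[21] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *Journal of Algorithms*, vol. 7, 1986.

[22] G. Kuperberg, "Numerical cubature using error-correcting codes," *SIAM Journal on Numerical Analysis*, vol. 44, 2006.

# Supplemental Material

## A Proofs

We begin with the moment estimates.

*Proof of Lemma 3.* Assume (P1), and view the bursts as arcs of a cycle of length $n$. Consider a gap vector with $|s|=\sum_is_i\le k\le B$. A window from $t$ to $t+|s|$ crosses at most one boundary between bursts. A burst of length $b$ contains exactly $b-|s|$ such windows, and a given boundary falls into the $i$-th gap of exactly $s_i$ windows.

The examples in a window are independent. Its expected product therefore depends only on the burst containing it, or on the boundary and the index $i$. Summing shows that $\mathbb EW(s)$ agrees, for $|s|\le k$, with an affine function of $s$ whose value at zero is $\mu$. Formula (2) with $\ell=1$ uses only such $s$ and is exact for affine functions. Hence $\mathbb E\widehat\mu=\mu$.

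Changing one example changes $\widehat\mu$ by at most $4k^2/n$. McDiarmid's inequality gives

$$\mathbb P(|\widehat\mu-\mu|>\sigma)\le2\exp\big(-n\sigma^2/(8k^4)\big).$$

Now assume (P2), with transition matrix $\Gamma$. In the $\ell_\infty$ operator norm, $\|I-\Gamma\|\le\rho:=2(1-\theta)<1$. Consequently $\sum_{u\ge0}\Gamma(I-\Gamma)^u=I$.

Write $\widehat\mu=\frac1n\sum_tU_t$, where $U_t$ collects the products that start at time $t$. It depends only on $w_t,\dots,w_{t+k+\ell-1}$, and $|U_t|\le H:=2^{2\ell+k}$. Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$ and $w_1,\dots,w_{t-1}$, and let $G_i:=\operatorname{diag}(P_zg_i)_z$. If the window does not wrap around, then

$$\mathbb E[U_t\mid\mathcal F_t]=\sum_{|u|\le\ell}\Big(G_1\Gamma(I-\Gamma)^{u_1}G_2\cdots\Gamma(I-\Gamma)^{u_{k-1}}G_k\mathbf 1\Big)(z_t).$$

The sum over all $u$ equals $\prod_iP_{z_t}g_i$, whose average over $t$ is $\mu$. The omitted terms contribute at most

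$$\sum_{|u|>\ell}\rho^{|u|}\le\rho^{\ell/2}(1-\sqrt\rho)^{-k}\le\sigma/3$$

for a suitable $\ell=O(k+\log(1/\sigma))$. For this choice, $H=(2^k/\sigma)^{O(1)}$.

The wrapping windows contribute an error of at most $2H(k+\ell)/n\le\sigma/3$. Along each residue class modulo $k+\ell$, the remaining variables $U_t-\mathbb E[U_t\mid\mathcal F_t]$ are martingale differences bounded by $2H$. Azuma's inequality and a union bound over the classes bound their average by $\sigma/3$ with the required probability. □

The next lemma is the core of the analysis. We measure the effective rank of a moment matrix by regularized log-determinants at many scales. Each level of splitting makes this quantity grow as in Pascal's triangle, whereas $K$ atoms keep it at $O(K)$.

**Lemma A.1.** *Under the assumptions of Lemma 4, the empty set of pins is not $R$-split.*

*Proof.* Suppose it is. Then there is a complete binary tree of depth $R$ with two properties. The two edges below each internal node carry pins $(k,a)$ and $(k,b)$ with $|a-b|\ge\kappa/2$. Each leaf has a witness for all pins on its path.

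Assign a random functional to every node. A leaf receives its witness. At an internal node, an independent fair coin decides which child's functional is called $L'$ and which is called $L''$. The node receives

$$L:=L'+L''/R.$$

Every such $L$ is a nonnegative combination of witnesses, with total weight between $1$ and $(1+1/R)^R<3$. It satisfies (4) for all pins on the path to its node.

For $0\le i\le j$, let $L_i$ be the matrix of the quadratic form $p\mapsto L(p^2)$ on $\mathcal V_i$. For integers $s$, define

$$\phi_i(L,s):=\log_\lambda\det(I+\lambda^sL_i)\ge0.$$

*Bounds on $\phi$.* Since $L(1)\ge1$, we have $\phi_i(L,1)\ge1$. The form $\Sigma$ has rank at most $K$ and trace at most $\sum_{t\ge0}4^{-t}=4/3$. Also $\|\widehat\Sigma-\Sigma\|\le\zeta$. By (3),

$$L(p^2)\le\frac3\alpha\big(\Sigma(p)+3\zeta\|p\|^2\big).$$

Thus all eigenvalues of $L_i$ are at most $\lambda$, and all but $K$ of them are at most $\lambda\zeta$. These small eigenvalues contribute at most $D\lambda^{s+1}\zeta=\lambda^{s-s_0}$ to $\phi_i(L,s)$. It follows that

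$$\phi_i(L,s)\le\begin{cases}K(s+3),&0\le s\le s_0,\\ 2K\lambda^{s+1},&s<0.\end{cases}\tag{A.1}$$

*Growth at one node.* Let $L=L'+L''/R$, where $L'$ obeys the pin $(k,a)$ and $L''$ obeys $(k,b)$. Fix $1\le i\le j$. Let $T:\mathcal V_{i-1}\to\mathcal V_i$ be multiplication by $v_k-a$, and put $G:=T^\top T$. Multiplication by $v_k$ is an isometry and $|a|\le1/2$, so $\frac14I\preceq G\preceq\frac94I$. For every $Z\succeq0$ this gives

$$\det\big(I+\tfrac49Z\big)\le\frac{\det(G+Z)}{\det G}\le\det(I+4Z),\tag{A.2}$$

because the middle term equals $\det(I+Z^{1/2}G^{-1}Z^{1/2})$.

Constraint (4) for $L'$ says that

$$T^\top L'_iT\preceq\omega^2L'_{i-1}.$$

For $L''$, write $v_k-a=(b-a)+(v_k-b)$ and use the triangle inequality for the seminorm $\sqrt{L''(p^2)}$. Since $|a-b|-\omega\ge\kappa/4$, we obtain

$$T^\top L_iT\succeq\frac1R\,T^\top L''_iT\succeq\frac{\kappa^2}{16R}L''_{i-1}.$$

Next, positive definite matrices $X\succeq Y$ satisfy

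$$\frac{\det X}{\det Y}\ge\frac{\det(T^\top XT)}{\det(T^\top YT)}.$$

To see this, extend the columns of $T$ to a basis. The quotient of the two sides is then a ratio of determinants of Schur complements, and Schur complements are monotone in the semidefinite order.

Apply this to $X=I+\lambda^sL_i$ and $Y=I+\lambda^sL'_i$. Use (A.2) together with $4\omega^2=\lambda^{-2}$ and $\kappa^2/(36R)\ge\lambda^{-1}$. The result is

$$\phi_i(L,s)\ge\phi_i(L',s)+\phi_{i-1}(L'',s-1)-\phi_{i-1}(L',s-2).$$

*Summing over scales.* Let $\phi_i^h(s)$ be the average of $\phi_i(L,s)$ over the coins and over all nodes of height $h$. Each child plays either role with probability $1/2$, independently of its functional. Therefore

$$\phi_i^{h+1}(s)\ge\phi_i^h(s)+\phi_{i-1}^h(s-1)-\phi_{i-1}^h(s-2).\tag{A.3}$$

Put $F_i^h:=\sum_{s=-\infty}^{s_0}2^{-s}\phi_i^h(s)$. The term $s=1$ gives a lower bound, and (A.1) gives an upper bound:

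$$\frac12\le F_i^h\le8K+\frac{4K}{1-2/\lambda}\le13K.$$

Multiply (A.3) by $2^{-s}$ and sum over $s\le s_0$. This yields

$$F_i^{h+1}\ge F_i^h+\tfrac12F_{i-1}^h-2^{-s_0-1}\phi_{i-1}^h(s_0)-\tfrac14F_{i-1}^h.$$

By (A.1) and the choice of $s_0$, the boundary term is at most $1/16\le F_{i-1}^h/8$. Hence

$$F_i^{h+1}\ge F_i^h+\tfrac18F_{i-1}^h.$$

Induction gives $F_i^h\ge\frac12\,8^{-i}\binom hi$. At the root we obtain

$$\Big(\frac R{8j}\Big)^j\le8^{-j}\binom Rj\le26K.$$

Thus $R\le208\,jK^{1/j}=208\gamma$, contrary to the definition of $R$. □

We can now show that Step 2 finds every heavy atom.

*Proof of Lemma 4.* Let $v^*$ be an atom of mass at least $\alpha$. Call a pin $(k,a)$ *correct* if $|a-v^*_k|\le\omega/2$. Every coordinate has a correct pin.

We first check that every set of at most $R$ correct pins is $0$-split. Evaluation at $v^*$ satisfies the upper bound in (3) with slack at least $\zeta\|p\|^2$, because $\alpha p(v^*)^2\le\Sigma(p)$. Replace this evaluation by the average over the cube of half-side $\zeta/(4jD)$ around $v^*$. The moment matrix changes by at most $\zeta/2$ in norm and becomes positive definite. On this cube $|v_k-a|\le3\omega/4$ for every correct pin, so (4) also holds strictly.

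The new moment matrix is obtained from the rational moment matrix of the uniform law on $[-1,1]^m$ by an affine change of variables. Its least eigenvalue is therefore at least $2^{-\operatorname{poly}(D,\log(1/\zeta))}$. So the set of witnesses contains a ball of radius of this form within the hyperplane $L(1)=1$. The set is bounded by (3), and with rational moment estimates it has an exact polynomial-time separation oracle. The ellipsoid method [18] thus finds a witness in time $\operatorname{poly}(D,R,\log(1/\zeta))$. We use this bound as the time limit in Step 2.

Let $h^*\in\{0,\dots,R\}$ be the least number for which some set $\mathcal S$ of at most $R-h^*$ correct pins is not $h^*$-split. It exists by Lemma A.1, and $h^*\ge1$ by the preceding paragraphs.

Fix a coordinate $k$ and a correct pin $(k,a^*)$. By minimality, $\mathcal S\cup\{(k,a^*)\}$ is $(h^*-1)$-split. Since $\mathcal S$ is not $h^*$-split, every $a$ for which $\mathcal S\cup\{(k,a)\}$ is $(h^*-1)$-split satisfies $|a-a^*|<\kappa/2$. The pair $(\mathcal S,h^*-1)$ therefore contributes a vector within $\kappa/2+\omega/2\le\kappa$ of $v^*$.

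There are at most $(5m\lambda)^R$ sets of at most $R$ pins. The stated bounds follow because $R$, $j$ and $s_0$ are all $O(\gamma)$, and $\gamma\le K$. □

The two lemmas yield the main theorem.

*Proof of Theorem 1.* Fix the random bits of $\mathcal A$. Each answer takes one of at most $7M$ values. All queries that can arise thus belong to a family of size at most $(7M)^M$ that does not depend on the data.

Choose $\sigma=M^{-O(\gamma)}$ small enough for Lemma 4 at every $m\le m_0$, and such that $(m_0+1)\sigma\le\beta^2/4$. Apply Lemma 3 with a union bound over all tuples of at most $2j$ queries from the family. For $n\ge M^{C\gamma}$, all moment estimates are $\sigma$-accurate with probability at least $1-\delta$. We work on this event; outside it, the algorithm is stopped at its time bound.

For every query $g$ and every $c$,

$$|\widehat J_g(c)-J_g(c)|\le\sigma(m+1)(1+\|c\|^2)\le J_g(c)/4.\tag{A.4}$$

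We bound the number of restarts by the standard determinant argument (see, e.g., [19]). Put $V:=\beta^2I+\sum_{i\le m}\psi(g_i)\psi(g_i)^\top$. The ridge regression identity gives

$$\min_cJ_g(c)=\beta^2\big(1+\psi(g)^\top V^{-1}\psi(g)\big)=\beta^2\,\frac{\det\big(V+\psi(g)\psi(g)^\top\big)}{\det V}.$$

If $g$ fails the test, (A.4) shows that this minimum exceeds $2\beta^2$. Appending $g$ then at least doubles $\det V$, as does the initial query $g_1$. Since $\|\psi(g_i)\|\le1$, we have $2^m\le(1+m/\beta^2)^K$. The inequality $\log_2(1+x)\le2\sqrt x$ now gives $m\le m_0$. Hence the algorithm does not abort, and it completes a pass in which no query fails.

Consider that pass and a state $z$ with $\pi_z\ge\alpha$. By Lemma 4, some candidate satisfies $|\widehat v_i-P_zg_i|\le\kappa$ for all $i$. For each query $g$ in its run, (A.4) gives $J_g(c)\le4\beta^2$. Thus $\|c\|\le2$ and $\|\psi(g)-\sum_ic_i\psi(g_i)\|\le2\beta$. Reading off coordinate $z$, we get

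$$|P_zg-\langle c,\widehat v\rangle|\le\frac{2\beta}{\sqrt\alpha}+2\sqrt m\,\kappa\le\frac\tau2.$$

Clipping does not increase this error, and rounding adds at most $\tau/4$. The run is therefore valid for $P_z$.

There are at most $m_0=M^{O(1)}$ passes. Each uses $M^{O(\gamma)}$ candidates and moment estimates, and each estimate takes time polynomial in $n$. □

*Proof of Theorem 2.* Run the SQ learner with accuracy $\epsilon':=(1-2\eta)\epsilon/2$ and failure probability $\delta/4$. Let $q$ and $\tau$ be its number of queries and its tolerance.

Because of restarts, the answers of Algorithm 1 may depend on random bits that the learner has not yet used. We remove this dependence by randomized rounding, as in [20]. Each answer passed to the learner is rounded down to a grid of spacing $\tau$, with an independent uniform offset for each of the $q$ queries. The offsets count as random bits of the learner.

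Call the run that rounds the exact noise-free expectations the *reference run*. It uses a legitimate SQ oracle, so its output has error at most $\epsilon'$ with probability at least $1-\delta/4$. Put $\tau':=\tau\delta/(8q)$. With probability at least $1-\delta/4$, none of its exact expectations is within $\tau'$ of a grid point. In that case, every run whose answers are $\tau'$-accurate before rounding coincides with the reference run.

By (5), such answers are obtained if $\eta_1$, $P_1g$ and $P_1g^-$ are known to within a small constant times $\tau'(1-2\eta)^2$. A grid of $M^{O(1)}$ values in $[0,\eta]$ contains an adequate guess for $\eta_1$. Apply Theorem 1 to this guess, with failure probability $\delta/4$. If $\pi_1\ge\alpha$, the list contains the output of the reference run. This proves (a).

For (b), put $\mathcal R(h):=\sum_z\pi_zP_z(h(x)\ne y)$. The bound on the averaged flip rates gives

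$$(1-2\eta)\operatorname{err}(h)\le\mathcal R(h)-\mathcal R(f)\le\operatorname{err}(h).$$

Given the random bits, all possible outputs lie in a data-independent family of size $\exp(M^{O(1)})$. Condition on the states and apply Hoeffding's inequality with a union bound. With probability at least $1-\delta/4$, every $h$ in the family has observed error within $\epsilon'/2$ of $\mathcal R(h)$, and sample disagreement with $f$ within $\epsilon$ of $\operatorname{err}(h)$.

It follows that $\mathcal R(\widehat f)-\mathcal R(f)\le2\epsilon'$. Hence $\operatorname{err}(\widehat f)\le\epsilon$, and at most $2\epsilon n$ denoised labels are wrong. □

For the lower bound we need measures in which an atom can move freely while the low moments stay fixed.

**Lemma A.2.** *Let $K,B,j,r$ be as in Theorem 6. There are a cube $\Omega\subset[-1,1]^r$ with nonempty interior and probability measures $\nu_v$ on $[-1,1]^r$, for $v\in\Omega$, with the following properties. Each $\nu_v$ has at most $K$ atoms, $\nu_v(\{v\})\ge1/K$, and the moments of $\nu_v$ up to degree $\min(B,r)$ do not depend on $v$.*

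*Proof.* Suppose first that $r$ equals the first term of the maximum. We use weighted sums of limited-independence signs, as in Kuperberg's cubature formulas [22].

By [21], for every $u$ there is a binary linear code of length $u$, with at most $2(2u)^j$ words, whose coordinates are unbiased and $(2j+1)$-wise independent. Take $u=r(j+1)$, so that there are at most $K$ words. Write a uniform word as signs $\xi_{ik}$, with $1\le i\le r$ and $0\le k\le j$. Consider the random vector with coordinates

$$b_i:=\sum_{k=0}^jc_{ik}\xi_{ik}.$$

Its moments up to degree $2j+1\ge B$ are the same as for fully independent signs. By symmetry and the additivity of cumulants, they depend only on the power sums $\sum_kc_{ik}^{2p}$ with $1\le p\le j$. The word in which all signs are $+1$ gives an atom of mass at least $1/K$ at the point $v_i=\sum_kc_{ik}$.

Now consider the map

$$c\in\mathbb R^{j+1}\ \longmapsto\ \Big(\sum_kc_k,\ \sum_kc_k^2,\ \sum_kc_k^4,\ \dots,\ \sum_kc_k^{2j}\Big).$$

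Its Jacobian is nonsingular when the $c_k$ are distinct and positive, because a nonzero polynomial with $j+1$ terms has at most $j$ positive roots. Choose such a point with sum $1/2$. By the inverse function theorem, the first sum can range over an interval while the others stay fixed. Doing this separately for each $i$ gives the family.

Otherwise $r=\lfloor\frac12\log_2K\rfloor$. The polynomials of degree at most $r$ in $r$ variables form a space of dimension $K_0=\binom{2r}r\le K-1$. Choose interpolation nodes $b^1,\dots,b^{K_0}\in[-1,1]^r$ for this space, with Lagrange polynomials $l_1,\dots,l_{K_0}$. Put

$$\nu_v:=\frac12\delta_v+\frac12\sum_{z=1}^{K_0}\Big(\frac1{K_0}+l_z(0)-l_z(v)\Big)\delta_{b^z}.$$

For $v$ near zero this is a probability measure. It integrates any polynomial $p$ of degree at most $r$ to $\frac12p(0)+\frac1{2K_0}\sum_zp(b^z)$, which does not depend on $v$. □

*Proof of Theorem 6.* Let $\Omega_N\subset\Omega$ be a regular grid of $N^r$ points, with spacing of order $1/N$. Inputs $x=(i,u)$ are uniform on $\{1,\dots,r\}\times\{1,\dots,N^{2r+4}\}$. The oracle $O$ consists of independent uniform numbers $O(v,x)\in[0,1]$. For $v\in\Omega_N$, define

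$$f_v(i,u)=+1\quad\Longleftrightarrow\quad O(v,(i,u))\le\tfrac12(1+v_i/N).$$

By Hoeffding's inequality, with probability $1-o(1)$ the average of $f_v(i,\cdot)$ is $v_i/N+o(N^{-2})$ for all $v$ and $i$. One query for each $i$ then identifies $v$. This proves (a).

Choose the target $f_v$ with $v$ uniform in $\Omega_N$. The states are the atoms of $\nu_v$. For each block of $B$ trials, draw a state $b\sim\nu_v$ independently, and generate labels with

$$\mathbb E[y\mid x=(i,u),\,b]=\frac12f_v(x)+\frac{b_i-v_i}{2N}.$$

All flip probabilities are within $1/(2N)$ of $1/4$. In the state $b=v$ they equal $1/4$ exactly. By the law of large numbers, this state has frequency at least $1/(2K)$ with probability $1-o(1)$. This proves (b).

For (c), obtain $O'$ from $O$ by redrawing all entries $O(v,\cdot)$. Run the algorithm on the same data, but with oracle $O'$. This execution agrees with the real one unless it calls the oracle with first argument $v$. Moreover, $O'$ is independent of $v$, the data, the test input and its true label taken together.

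With probability $1-o(1)$, the $n$ training inputs and the test input are distinct. Condition on such inputs, and average over $O(v,\cdot)$ and the states. The blocks are then independent, and the labels in a block have probability

$$2^{-B}\int\prod_{t=1}^B\Big(1+\frac{y_tb_{i_t}}{2N}\Big)\,d\nu_v(b).$$

Expand the product. By Lemma A.2, only terms of degree greater than $r$ can depend on $v$. The laws of one block under two values of $v$ therefore differ by at most $2^BN^{-r-1}$ in total variation. The laws of the whole sample differ by $o(1)$.

So the view of the execution with $O'$ is within $o(1)$ of being independent of $v$. Its at most $N^r/20$ oracle calls hit $v$ with probability at most $1/20+o(1)$. Given $v$ and this view, the true test label has mean $O(1/N)$, so this execution errs with probability $1/2-o(1)$. The real execution therefore errs with probability at least $0.45-o(1)$. □
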